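\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\I{\mathbf{I}}
\def\eps{\varepsilon}
\def\oeps{\overline{\varepsilon}}
\def\ueps{\underline{\varepsilon}}
\def\oL{\overline{L}}
\def\olam{\overline{\lambda}}
\def\param{\boldsymbol{\theta}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title[Limits of Regularized Overestimated Newton]{Limits of Regularized Overestimated Newton\\ in Terms of the Initial Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regularized Overestimated Newton (RON), due to Duan and Lyu, replaces the Hessian by an overestimate $\hat B_n$ and regularizes it by $\sqrt{L_H\|\nabla f\|}$. Its global rate on smooth convex objectives, first $O(n^{-2})$ and then $O(n^{-1})$, involves the diameter of the initial level set. We study the worst case over all dimensions and all overestimates of bounded error when only the initial distance to a minimizer is bounded. Without a further condition, the worst-case gap does not tend to zero, even on quadratics. For a monotone vanishing regularizer $\phi(\|\nabla f\|)$ at least as large as that of RON, it tends to zero if and only if $\int_0^1\sqrt{\phi(t)}\,dt/t=\infty$, and never at a polynomial rate. Under the side condition $\sigma_{\min}(\hat B_n)\ge c\|\hat B_n-\nabla^2f\|$ of Duan and Lyu, with $0<c<1$, we find an explicit $\gamma(c)<1$ such that no larger convergence exponent is possible. The rate $O(n^{-\gamma(c)})$ holds if $\sigma_{\min}(\hat B_n)$ also stays bounded away from zero. In that setting, overestimates that commute with the Hessian achieve a strictly larger exponent. The lower bounds do not apply to the Nystr\"om variant of RON, which has $c=1$.
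\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the problem
\[
\min_{\param\in\R^d} f(\param),
\]
where $f$ is convex and has an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian. Cubic regularization \cite{NP} and gradient regularization \cite{Mis,DN} give Newton's method the global rate $O(n^{-2})$. To lower the cost of an iteration, Duan and Lyu \cite{DL} introduced \textit{Regularized Overestimated Newton} (RON):
\begin{equation}\label{eq:RON}
\param_{n+1}=\param_n-(\hat B_n+\lambda_n\I)^{-1}\nabla f(\param_n),\qquad
\hat B_n\succeq\nabla^2f(\param_n),\quad \lambda_n=\sqrt{L_H\|\nabla f(\param_n)\|}.
\end{equation}
Their global theorem \cite[Thm.~3.2]{DL} gives the rate $O(n^{-2})$ while the optimality gap is large relative to the overestimation error, and $O(n^{-1})$ afterwards. It assumes that the initial level set is compact with diameter $D$, and that
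\begin{equation}\label{eq:side}
\sigma_{\min}(\hat B_n)\ge c\,\|\hat B_n-\nabla^2f(\param_n)\|
\end{equation}
for some $c>0$. The number $c$ enters only the constants.

It is natural to try to replace $D$ by the distance $R$ from $\param_0$ to a minimizer. Gradient descent, which is one extreme of RON, has the rate $O(LR^2/n)$. Moreover, the degenerate problems that motivate RON, such as the dual of entropic optimal transport and rank-deficient least squares, have $D=\infty$. We show that the replacement is impossible and determine what can be had in its place. In terms of $R$, condition \eqref{eq:side} cannot be dropped, and $c$ sets the exponent of the rate.

\subsection{Contribution}
In all of the following, the overestimation error is at most $\oeps$. The worst case is taken over dimensions, objectives with initial distance at most $R$, and admissible overestimates.

\begin{itemize}
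\item (\textit{Integral test}) Drop \eqref{eq:side} and let $\lambda_n=\phi(\|\nabla f(\param_n)\|)$, where $\phi$ is nondecreasing, $\phi(t)\ge\sqrt{L_Ht}$ and $\phi(0+)=0$. Up to constant factors, the worst-case gap after $n$ steps is $\exp(-\Theta(\int_{1/n}^1\sqrt{\phi(t)}\,dt/t))$. For RON it stays bounded away from zero, even on quadratics (Thm.~\ref{thm:test}).

\item (\textit{Failure in the plane}) Without \eqref{eq:side}, RON can fail to approach the optimal value of a fixed smooth convex function of two variables. The function attains its minimum and has unbounded level sets (Thm.~\ref{thm:plane}).

\item (\textit{Exact exponent}) Under \eqref{eq:side} with $0<c<1$, the convergence exponent is at most
\begin{equation}\label{eq:gamma}
\gamma(c):=\frac{2\sqrt{\tilde c}}{1+\tilde c},\qquad\text{where}\quad
\tilde c:=\frac c2\left(1+\sqrt{\frac{2c}{1+c}}\right)<c
\end{equation}
(Thm.~\ref{thm:lower}). This exponent is attained if $\sigma_{\min}(\hat B_n)$ stays bounded away from zero (Thm.~\ref{thm:upper}). On quadratics the same holds with exponent $2\gamma(c)/(1+\gamma(c))$.

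\item (\textit{Low-rank approximation}) For the general rank-$k$ scheme of \cite{DL}, with $k\ge3$, positive semi-definite approximations and shifts bounded above and away from zero, the exact exponent is $0.9268\ldots$ (Cor.~\ref{cor:rank}).
\end{itemize}

The constant $\tilde c$ comes from an interaction between the overestimate and the Hessian. On directions where the Hessian vanishes, the Rayleigh quotients of $\hat B_n$ differ by a factor of at most $1/c$. This suggests the exponent $2\sqrt c/(1+c)$, which is indeed achieved when $\hat B_n$ commutes with the Hessian (Remark~\ref{rmk:commute}). A general overestimate can couple a flat direction to a curved one. In our example the curved coordinate changes sign at every step, and this oscillation lengthens the flat step as if $c$ were $\tilde c$. An operator inequality shows that no pattern of couplings can do more, however ill-conditioned the Hessian is.

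\subsection{Related works}
${}$

\noindent\textbf{Regularized Newton methods.}
The global convex rates in \cite{NP,Mis,DL} are stated through the size of the initial level set. So are those of Doikov, Stich and Jaggi \cite{DSJ} for low-rank spectral preconditioning. The paper \cite{DL} is the closest to ours, and Lemma~\ref{lem:descent} is a version of its descent lemma. We use none of its other results.

\noindent\textbf{Inexact Hessian oracles.}
With Hessian error $\oeps$, the optimal oracle rate is of order $\oeps R^2n^{-2}+L_HR^3n^{-7/2}$; see Agafonov et al.\ \cite{Aga} and Chen et al.\ \cite{Chen}. Our lower bounds are much larger, because they concern the iteration \eqref{eq:RON} and not the information it receives.

\noindent\textbf{Variable metrics and inexact gradients.}
A changing metric can move the iterates away from a minimizer. Existing analyses prevent this by asking for summable changes of the metric \cite{CV,Bon}, or by bounding the distance from the whole level set to the minimizers \cite{LW}. For relative gradient errors, Vernimmen and Glineur \cite{VG} bound the gradient norm through the initial gap. Steering a method by adversarial preconditioners, within the angle given by Kantorovich's inequality, is an idea used by Knyazev and Lashuk \cite{KL}; Lemma~\ref{lem:steps} is of that kind. Bolte and Pauwels \cite{BP} give planar counterexamples for several other methods. Our upper bound combines a sector inequality with a storage function, in the spirit of \cite{LRP}.

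\begin{table}[h]
\caption{Global behavior of RON with bounded, non-vanishing error.}
\centering\small
\begin{tabular}{|l|c|c|l|}
\hline
\textit{Overestimates} & \textit{Scale} & \textit{Gap for large $n$} & \textit{Source}\\ \hline
condition \eqref{eq:side} & $D$ & $O(n^{-1})$ & \cite{DL}\\ \hline
arbitrary & $R$ & $\Omega(1)$ & Thm.~\ref{thm:test}\\ \hline
\eqref{eq:side}, uniformly definite & $R$ & $n^{-\gamma(c)+o(1)}$ & Thms.~\ref{thm:lower}, \ref{thm:upper}\\ \hline
rank $k\ge3$ plus a fixed shift & $R$ & $n^{-0.9268\ldots+o(1)}$ & Cor.~\ref{cor:rank}\\ \hline
\end{tabular}
\end{table}

\subsection{Notation}
Norms are Euclidean for vectors and spectral for matrices. We write $\preceq$ for the positive semi-definite (PSD) order, $e_j$ for coordinate vectors, and $x_+=\max\{x,0\}$. Scalar functions act on symmetric matrices through their eigenvalues. Along a sequence of iterates, put
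\begin{gather*}
g_n=\nabla f(\param_n),\quad H_n=\nabla^2f(\param_n),\quad B_n=\hat B_n+\lambda_n\I,\quad s_n=\param_{n+1}-\param_n,\\
A_n=f(\param_n)-\min f,\quad \Delta_n=A_n-A_{n+1}.
\end{gather*}
If $g_n=0$, the iterates stay at $\param_n$. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the fixed parameters of a statement, but never on the dimension, the iteration count or the horizon.

\subsection{Organization}
Section~\ref{sec:variants} describes the variants of RON that we treat, and Section~\ref{sec:main} states the results. Section~\ref{sec:arbitrary} deals with arbitrary overestimates. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds under \eqref{eq:side}.

\section{RON and its variants}\label{sec:variants}

A \textit{regularization rule} is a nondecreasing function $\phi$ on $(0,\infty)$ with
\[
\phi(t)\ge\sqrt{L_Ht}\qquad\text{and}\qquad \phi(0+)=0.
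\]
We call \eqref{eq:RON} with $\lambda_n=\phi(\|g_n\|)$ the \textit{$\phi$-RON} iteration. The first requirement ensures descent. The second is necessary for superlinear convergence with exact Hessians: on $f(x)=x^2/2$, a step multiplies $x$ by $\lambda_n/(1+\lambda_n)$.

Following \cite[Sec.~2]{DL}, \textit{rank-$k$ RON} uses
\begin{equation}\label{eq:rank}
\hat B_n=\hat H_n+\rho_n\I,\qquad \hat H_n\succeq0,\quad \operatorname{rank}\hat H_n\le k,\quad \rho_n\ge\|H_n-\hat H_n\|.
\end{equation}
We allow every $\hat H_n$ that meets these requirements. They imply $H_n\preceq\hat B_n\preceq H_n+2\rho_n\I$ and $\hat B_n\succeq\rho_n\I$, so \eqref{eq:side} holds with $c=1/2$. The implementation in \cite{DL} uses a Nystr\"om approximation, for which also $\hat H_n\preceq H_n$. Then $\hat B_n\preceq H_n+\rho_n\I$, and \eqref{eq:side} holds with $c=1$.

\section{Main results}\label{sec:main}

Fix $L,L_H,R,\oeps>0$. For the lower bounds in Theorems~\ref{thm:test} and~\ref{thm:lower} we suppose that $L\ge4\oeps$.

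\medskip\noindent\textbf{A1} (Smooth objective). The function $f\in C^2(\R^d)$ is convex, $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $L_H$-Lipschitz. Some minimizer $\param_*$ satisfies $\|\param_0-\param_*\|\le R$.

\medskip\noindent\textbf{A2} (Bounded error). For all $n$, $H_n\preceq\hat B_n\preceq H_n+\oeps\,\I$.

\medskip
A \textit{run} is a sequence of iterates produced by some choice of overestimates. Our upper bounds hold for every run, so they cover random overestimates that satisfy the assumptions almost surely.

\begin{theorem}[Integral test]\label{thm:test}
Let $\phi$ be a regularization rule. Let $W_n$ be the supremum of $A_n$ over all dimensions and all runs of $\phi$-RON satisfying A1 and A2. Then, for all $n\ge1$,
\[
K^{-1}e^{-KJ(n)}\le W_n\le Ke^{-J(n)/K},\qquad\text{where}\quad J(n):=\int_{1/n}^1\sqrt{\phi(t)}\,\frac{dt}t .
\]
For RON itself, $W_n\ge k_0\min\{\oeps^2R/L_H,\ \oeps R^2\}$ for all $n$, with an absolute constant $k_0>0$. Both lower bounds hold for strongly convex quadratics in dimension at most $\log_2n+2$.
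\end{theorem}

Thus $W_n\to0$ exactly when $J(\infty)=\infty$. A rule that equals $\log^{-a}(1/t)$ for small $t$ passes this test if and only if $a\le2$. Since $J(n)=o(\log n)$, every rule has $W_n=n^{-o(1)}$. Within this family of methods, superlinear convergence with exact Hessians therefore excludes a polynomial rate in terms of $R$ with overestimated ones. With $D$ in place of $R$, the quantity $\oeps^2R/L_H$ is the level at which the proof of \cite[Thm.~3.2]{DL} changes phase.

The hard instance above depends on $n$. With unbounded level sets, a single function suffices.

\begin{theorem}[Failure in the plane]\label{thm:plane}
There is a convex $f\in C^\infty(\R^2)$, with bounded second and third derivatives, that attains its minimum and has the following property. For every $\oeps>0$ and every Lipschitz constant $L_H$ of $\nabla^2f$, some run of RON satisfying A2 has $A_n\ge1$ for all $n$.
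\end{theorem}

We now impose the side condition. Fix $c\in(0,1)$ and $\ueps\in(0,\oeps]$.

\medskip\noindent\textbf{A3} (Side condition). For each $n$ there is $\eps_n\in[\ueps,\oeps]$ with
\[
H_n\preceq\hat B_n\preceq H_n+\eps_n\I\qquad\text{and}\qquad\hat B_n\succeq c\,\eps_n\I .
\]
This is equivalent to A2, \eqref{eq:side} and $\sigma_{\min}(\hat B_n)\ge c\,\ueps$ taken together. Write
\[
\gamma_1:=\gamma(c),\qquad \gamma_2:=\frac{2\gamma(c)}{1+\gamma(c)}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\alpha>\gamma_1$ there is $K$ such that, for every $N\ge2$, some run of RON satisfying A1 and A3 in dimension at most $K\log N$ has
\[
A_n\ge n^{-\alpha}/K\qquad(1\le n\le N).
\]
The objective has compact level sets and a positive definite Hessian. For $n<N$, we have $\eps_n=\oeps$ and $\operatorname{rank}(\hat B_n-c\,\oeps\,\I)\le3$. If $\alpha>\gamma_2$, the objective can be taken quadratic.
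\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Every run of RON satisfying A1 and A3 has $A_n\le Kn^{-\gamma_1}$ for all $n\ge1$. If $f$ is quadratic, then $A_n\le Kn^{-\gamma_2}$. Here $K$ depends only on $c,L,L_H,R,\ueps$ and $\oeps$.
\end{theorem}

The runs in Theorem~\ref{thm:lower} satisfy all hypotheses of \cite[Thm.~3.2]{DL}, with a diameter $D$ that grows with $N$. The exponent does not depend on $L/\oeps$, although the condition number of $\hat B_n$ can be of that order. It satisfies $\gamma(c)\sim\sqrt{2c}$ as $c\to0$ and $\gamma(c)\to1$ as $c\to1$.

\begin{corollary}[Rank-$k$ RON]\label{cor:rank}
Let $k\ge3$ and $0<\underline\rho\le\overline\rho\le L/8$. Under A1, the worst-case gap of \eqref{eq:rank} with shifts in $[\underline\rho,\overline\rho]$ is $n^{-\gamma(1/2)+o(1)}$, where $\gamma(1/2)=0.9268\ldots$. On quadratics the exponent is $0.9620\ldots$.
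\end{corollary}

\begin{proof}
A3 holds with $c=1/2$ and $\eps_n=2\rho_n$, so Theorem~\ref{thm:upper} applies. Conversely, apply Theorem~\ref{thm:lower} with $c=1/2$ and $\oeps=2\overline\rho$. Then $\hat H_n=\hat B_n-\overline\rho\,\I$ and $\rho_n=\overline\rho$ satisfy \eqref{eq:rank}.
\end{proof}

The Nystr\"om variant with shifts in $[\underline\rho,\overline\rho]$ satisfies A3 for every $c<1$, so Theorem~\ref{thm:upper} gives it every exponent below $1$. Underestimating the Hessian before shifting thus improves the worst-case rate. We do not prove Theorem~\ref{thm:upper} for $\ueps=0$, and we make no claim about the initial $O(n^{-2})$ phase.

\section{Arbitrary overestimates}\label{sec:arbitrary}

This section proves Theorems~\ref{thm:test} and~\ref{thm:plane}. Put $\oL:=L+\oeps+\phi(LR)$.

\begin{lemma}[Descent]\label{lem:descent}
Under A1 and A2, every run of $\phi$-RON satisfies
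\[
\lambda_n\|s_n\|^2\le2\Delta_n,\qquad \|g_n\|^2\le2\oL\Delta_n,\qquad \|g_n\|^2\le2LA_n\le L^2R^2 .
\]
\end{lemma}

\begin{proof}
We have $L_H\|s_n\|\le L_H\|g_n\|/\lambda_n\le\lambda_n$ and $B_n-H_n\succeq\lambda_n\I$. Taylor's theorem gives
\[
\Delta_n\ge\ip{s_n,(B_n-\tfrac12H_n)s_n}-\tfrac{L_H}6\|s_n\|^3\ge\tfrac12\ip{s_n,B_ns_n}.
\]
This proves the first claim and shows that $A_n\le A_0\le LR^2/2$. The third claim follows from $L$-smoothness. It implies $B_n\preceq\oL\,\I$, so $\|g_n\|^2=\|B_ns_n\|^2\le\oL\ip{s_n,B_ns_n}\le2\oL\Delta_n$.
\end{proof}

The next lemma lets us prescribe a step first and find the overestimate afterwards.

\begin{lemma}[Admissible steps]\label{lem:steps}
Let $s\ne0$.
\begin{enumerate}
\item[(i)] For each vector $x$ there is a symmetric $T$ with $Ts=x$ and $\|T\|=\|x\|/\|s\|$.
\item[(ii)] If $0<a<b$ and $a\|s\|^2+\|g\|^2/b\le-\ip{g,s}$, then $Bs=-g$ for some symmetric $B$ with $a\I\preceq B\preceq b\I$.
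\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take a multiple of the identity or of a reflection. In (ii), the hypothesis implies $ab\|s\|^2+\|g\|^2\le-(a+b)\ip{g,s}$. Equivalently, $x=-g-\frac{a+b}2s$ has norm at most $\frac{b-a}2\|s\|$. Take $B=\frac{a+b}2\I+T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:test}}]
\textit{Upper bound.} Suppose $A_n>0$. For $i\le n$ put
\[
\bar r_i=\max\Bigl\{R,\ \max_{l\le i}\|\param_l-\param_*\|\Bigr\},\qquad t_i=A_i/\bar r_i .
\]
The sequence $t_i$ is nonincreasing, and $t_i\le\|g_i\|\le LR$ by convexity. Lemma~\ref{lem:descent} gives $t_i\sqrt{\phi(t_i)}\,\|s_i\|\le2\sqrt{\oL}\,\Delta_i$. Hence, for $i<n$,
\[
\sqrt{\phi(t_i)}\log\frac{\bar r_{i+1}}{\bar r_i}\le\sqrt{\phi(t_i)}\,\frac{\|s_i\|}{\bar r_i}\le2\sqrt{\oL}\,\frac{\Delta_i}{A_i}\le2\sqrt{\oL}\log\frac{A_i}{A_{i+1}} .
\]
Since $\phi\le\oL$ on $(0,LR]$, we obtain
\[
\int_{t_{i+1}}^{t_i}\sqrt{\phi(t)}\,\frac{dt}t\le3\sqrt{\oL}\log\frac{A_i}{A_{i+1}},\qquad
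\int_{t_0}^{LR}\sqrt{\phi(t)}\,\frac{dt}t\le\sqrt{\oL}\log\frac{LR^2}{A_0}.
\]
Also $nt_n^2\le\sum_{i<n}\|g_i\|^2\le2\oL A_0\le\oL^2R^2$. Summing the integrals gives
\[
A_n\le LR^2\exp\left(-\frac1{3\sqrt{\oL}}\int_{\oL R/\sqrt n}^{LR}\sqrt{\phi(t)}\,\frac{dt}t\right).
\]
This integral differs from $J(\sqrt n)$ by at most $K$, and $J(\sqrt n)\ge J(n)/2$ because $\phi$ is nondecreasing.

\smallskip
\textit{Lower bound.} The iterates will travel almost along an ellipsoid, from each axis to the next longer one. For $q\in(0,\oeps]$ put
\[
a_j=\phi(qR2^{-j})+q4^{-j},\qquad \eta_j=\sqrt{a_j/\oeps},\qquad X_j=4^j\oeps\eta_j/q,\qquad N_j=\lceil4X_j\rceil .
\]
Choose $q$ so that $\eta_0\le1/50$. Since $a_j\ge q4^{-j}$, we have $X_j\ge2^j$ and $4X_j\le N_j\le5X_j$. Let
\[
f(\param)=\frac q2\sum_{j=0}^{\lfloor\log_2n\rfloor+1}4^{-j}\ip{\param,e_j}^2,\qquad\param_0=Re_0 .
\]
Stage $j=0,1,\dots$ consists of $N_j$ steps through points of the form
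\[
\param=2^jR\varrho\,(\cos\vartheta\,e_j+2\sin\vartheta\,e_{j+1}),\qquad f(\param)=\tfrac12qR^2\varrho^2 .
\]
It starts at $\vartheta=0$. Each step adds $\pi/(2N_j)$ to $\vartheta$ and multiplies $\varrho$ by $e^{-20\eta_j/N_j}$. Initially $\varrho=1$, and each stage ends where the next begins. The first $n$ steps lie in stages $j\le\log_2n$.

Consider a step $s$ of stage $j$ from a point with gradient $g$. We have $\|g\|\le qR\varrho2^{-j}$. Since $\pi/2+20\eta_j\le2$, we also have $\|s\|\le2^{j+2}R\varrho/N_j$. Therefore
\[
a_j\|s\|^2+\frac{\|g\|^2}{\oeps}\le qR^2\varrho^2\eta_j\left(\frac{16X_j}{N_j^2}+\frac1{X_j}\right)\le\frac{9qR^2\varrho^2\eta_j}{N_j}.
\]
By convexity and the bound $1-e^{-2x}\ge x$ on $[0,0.4]$,
\[
-\ip{g,s}\ge\tfrac12qR^2\varrho^2\bigl(1-e^{-40\eta_j/N_j}\bigr)\ge\frac{10qR^2\varrho^2\eta_j}{N_j}.
\]
Lemma~\ref{lem:steps}(ii) yields $B$ on the plane of $e_j,e_{j+1}$ with $Bs=-g$ and $a_j\I\preceq B\preceq\oeps\,\I$. Set $\hat B=B-\phi(\|g\|)\I$ on this plane and $\hat B=\nabla^2f$ on its orthogonal complement. On the plane, $\nabla^2f\preceq q4^{-j}\I\preceq\hat B\preceq\oeps\,\I$. So the sequence is a run satisfying A1 and A2, and
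\[
A_n\ge\tfrac12qR^2\exp\Bigl(-40\sum_{j\le\log_2n}\eta_j\Bigr).
\]
By monotonicity of $\phi$,
\[
\sqrt{\oeps}\sum_{j\le\log_2n}\eta_j\le2\sqrt q+\frac1{\log2}\int_{qR/n}^{2qR}\sqrt{\phi(t)}\,\frac{dt}t\le K(1+J(n)).
\]
For RON, take $q=10^{-8}\min\{\oeps,\ \oeps^2/(L_HR)\}$. Then $\eta_j\le2^{-j/4}/50$, so $\sum_j\eta_j$ is at most an absolute constant.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:plane}}]
Let $F(x,y)=(1+x^6+y^6)^{1/6}-x$. Its first term is the $\ell_6$ norm of $\R^3$ restricted to a plane that misses the origin. So $F$ is smooth and convex, with bounded derivatives of orders one to three. Mollify $(t-1)_+$ to get a smooth, convex, nondecreasing $\chi$ that equals $0$ for $t\le1/2$ and $t-1$ for $t\ge3/2$. Then $f=\chi\circ F$ has the stated regularity, and $f(x,0)=0=\min f$ for large $x$.

Let $\Omega=\{x\ge x_0,\ y>0,\ 2\le F\le3\}$ with $x_0$ large. The constants below do not depend on $x_0$. On $\Omega$ we have $1+y^6=(x+F)^6-x^6$, so $y\asymp x^{5/6}$ and
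\[
\partial_yf=\frac{y^5}{(x+F)^5}\asymp x^{-5/6},\qquad
\partial_xf=\frac{x^5}{(x+F)^5}-1=O(x^{-1}),\qquad
\nabla^2f\preceq\frac{5\operatorname{diag}(x^4,y^4)}{(x+F)^5}.
\]
Thus $\|\nabla^2f\|=O(x^{-1})$ and $\lambda=\sqrt{L_H\|\nabla f\|}\asymp x^{-5/12}$. For large $x_0$ we get $\|\nabla^2f\|\le\lambda\le\oeps/18$ on $\Omega$.

At a point of $\Omega$ with gradient $g$, let $u\perp g$ be the unit vector with positive first coordinate. Take the step
\[
s=\frac{\|g\|}{\sqrt{2\lambda\oeps}}\,u-\frac3{\oeps}\,g .
\]
Then $2\lambda\|s\|^2+\|g\|^2/\oeps\le3\|g\|^2/\oeps=-\ip{g,s}$. By Lemma~\ref{lem:steps}(ii), $s$ is a RON step with $\lambda\I\preceq\hat B\preceq\oeps\,\I$, so A2 holds.

As $x_0\to\infty$, we have $u\to(1,0)$ and $\|s\|\to0$ uniformly on $\Omega$. So for large $x_0$, $\|s\|\le1$ and the first coordinate of $s$ satisfies $s_x\ge\|g\|/(2\sqrt{2\lambda\oeps})$. The step does not increase $f$, by Lemma~\ref{lem:descent}. It decreases $f$ by at most
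\[
-\ip{g,s}\le K\|g\|\sqrt\lambda\,s_x\le Kx^{-25/24}s_x .
\]
Start in $\Omega$ with $x=x_0$ and $F=3$, so that $f=2$. The steps taken from points of $\Omega$ lose at most $K\int_{x_0-1}^\infty x^{-25/24}dx$ in total, which is less than $1$ for large $x_0$. They also keep $y>0$, since $y>1$ on $\Omega$. By induction the run never leaves $\Omega$, where $f\ge1$.
\end{proof}

\section{Lower bound under the side condition}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. Dividing $f,\hat B_n,L$ and $L_H$ by $\oeps$ does not change the iterates, so we take $\oeps=1$. Here and in Section~\ref{sec:upper} we use
\[
h_*:=2c+\sqrt{2c(1+c)}<4 .
\]
It satisfies
\begin{equation}\label{eq:ident}
h_*^2=4ch_*+2c(1-c),\qquad \tilde c=\frac{c(h_*+1-c)}{2(1+c)}=\frac{h_*^2}{4(h_*+1-c)} .
\end{equation}
To check the last two identities, write $h_*=\sqrt{2c}\,(\sqrt{2c}+\sqrt{1+c})$ and $h_*+1-c=\sqrt{1+c}\,(\sqrt{2c}+\sqrt{1+c})$.

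The basic step involves two flat coordinates and one coordinate of curvature $h_*$. It moves the curved coordinate from $w^\circ$ to $-w^\circ$.

\begin{lemma}[Oscillating step]\label{lem:cycle}
Let $H^\circ=\operatorname{diag}(0,0,h_*)$. There are values $\tau\in(0,1)$, arbitrarily close to $\gamma(c)$, for which the following exist: a symmetric $3\times3$ matrix $B^\circ$, vectors $G^\circ,\sigma^\circ\in\R^2$, and numbers $w^\circ$ and $\beta>0$, such that
\begin{gather*}
H^\circ\prec B^\circ\prec H^\circ+\I,\qquad B^\circ\succ c\I,\qquad B^\circ(\sigma^\circ,-2w^\circ)=-(G^\circ,h_*w^\circ),\\
\|G^\circ\|=1,\qquad\|\sigma^\circ\|=\beta,\qquad\ip{G^\circ,\sigma^\circ}=-\beta\tau .
\end{gather*}
\end{lemma}

\begin{proof}
Let $u=(0,u_2,u_3)$, where
\[
u_2^2=\frac{c(h_*+1-c)}{h_*},\qquad u_3^2=\frac{(1-c)(h_*-c)}{h_*}.
\]
This is a unit vector. Put $B^*=H^\circ+e_1e_1^\top+uu^\top$, so that $H^\circ\preceq B^*\preceq H^\circ+\I$. The lower right $2\times2$ block of $B^*-c\I$ has first entry $u_2^2-c=c(1-c)/h_*>0$. Its determinant is $(u_2^2-c)(h_*-c)-cu_3^2=0$. Hence $B^*\succeq c\I$.

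By \eqref{eq:ident}, $h_*+2u_3^2=2(1+c)$. Eliminating the third coordinate from $B^*-H^\circ/2$ therefore leaves the Schur complement
\[
\operatorname{diag}\Bigl(1,\ \frac{u_2^2h_*}{h_*+2u_3^2}\Bigr)=\operatorname{diag}(1,\tilde c).
\]
For small $t>0$ set $B^\circ=(1-t)B^*+t(H^\circ+\frac{1+c}2\I)$. The three matrix inequalities are now strict. The Schur complement becomes $S=\operatorname{diag}(a_1,a_2)$, which tends to $\operatorname{diag}(1,\tilde c)$ as $t\to0$. Take
\[
G^\circ=-\frac{(\sqrt{a_1},\sqrt{a_2})}{\sqrt{a_1+a_2}},\qquad \sigma^\circ=-S^{-1}G^\circ .
\]
Then $\beta=(a_1a_2)^{-1/2}$ and $\tau=2\sqrt{a_1a_2}/(a_1+a_2)\to\gamma(c)$. Choose $w^\circ$ so that $(B^\circ-H^\circ/2)(\sigma^\circ,-2w^\circ)$ has third coordinate zero. This vector then equals $(S\sigma^\circ,0)=(-G^\circ,0)$, which is the required equation.
\end{proof}

Fix these data. Because the inequalities are strict, the step can be repeated along any slowly varying curve with the right speed and angle.

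\begin{lemma}[Realization]\label{lem:realize}
The following holds for all sufficiently small $\eta>0$, independently of the dimension and of $N$. Let $F$ be convex and $C^2$ with $\|\nabla^2F\|\le\eta$. Let $v_0,\dots,v_N$ be points with $G_n=\nabla F(v_n)\ne0$, and put $\sigma_n=v_{n+1}-v_n$. Suppose that for $n<N$ the numbers
\begin{equation}\label{eq:near}
\|G_n\|,\qquad \left|\frac{\|G_{n+1}\|}{\|G_n\|}-1\right|,\qquad
\left|\frac{\|\sigma_n\|}{\|G_n\|}-\beta\right|,\qquad
\left|\frac{\ip{G_n,\sigma_n}}{\|G_n\|^2}+\beta\tau\right|
\end{equation}
are at most $\eta$. Then $\param_n=(v_n,(-1)^nw^\circ\|G_n\|)$, $0\le n\le N$, is a run of RON on
\[
f(v,w)=F(v)+\tfrac12h_*w^2 .
\]
Its overestimates satisfy $H_n\preceq\hat B_n\preceq H_n+\I$, and $\hat B_n-c\I$ is PSD of rank at most $3$.
\end{lemma}

\begin{proof}
The Gram matrix of $(G_n,\sigma_n)/\|G_n\|$ is within $O(\eta)$ of that of $(G^\circ,\sigma^\circ)$, which is nonsingular since $\tau<1$. Gram--Schmidt therefore gives a linear isometry $U$ from $\R^3$ into the domain of $f$ with $Ue_3=(0,(-1)^n)$ and
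\[
g_n=\|G_n\|\,U(G^\circ,h_*w^\circ),\qquad s_n=\|G_n\|\,Ux,\qquad x=(\sigma^\circ,-2w^\circ)+O(\eta).
\]
Also $\lambda_n=O(\sqrt\eta)$. By Lemmas~\ref{lem:cycle} and~\ref{lem:steps}(i), there is a symmetric $T$ with $\|T\|=O(\sqrt\eta)$ and
\[
(B^\circ+T+\lambda_n\I)x=-(G^\circ,h_*w^\circ).
\]
Set $\hat B_n=c\I+U(B^\circ+T-c\I)U^\top$. Then $(\hat B_n+\lambda_n\I)s_n=-g_n$, and $\hat B_n\succeq c\I$ for small $\eta$.

Every eigenvalue of $\hat B_n-UH^\circ U^\top$ equals $c$ or is an eigenvalue of $B^\circ+T-H^\circ$. For small $\eta$ these lie in a fixed compact subset of $(0,1)$. Since $\|H_n-UH^\circ U^\top\|\le\eta$, we conclude that $0\preceq\hat B_n-H_n\preceq\I$.
\end{proof}

It remains to find such curves along which $F$ decreases slowly.

\begin{lemma}[Slow curves]\label{lem:curve}
Let $\eta>0$, and let \textup{(a)} $\alpha_0=\tau$ or \textup{(b)} $\alpha_0=2\tau/(1+\tau)$. There is $K$ such that, for every $N\ge2$, there are a coercive function $F$ of at most $K\log N$ variables and points $v_0,\dots,v_N$ with these properties:
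\begin{enumerate}
\item[(i)] $0\prec\nabla^2F\preceq\eta\I$, the Hessian is $\eta$-Lipschitz, and $\min F=F(0)=0$;
\item[(ii)] $\|v_0\|\le R/2$, all $G_n$ are nonzero, and the numbers in \eqref{eq:near} are at most $\eta$;
\item[(iii)] $F(v_n)\ge n^{-\alpha_0}/K$ for $1\le n\le N$.
\end{enumerate}
In case \textup{(b)}, $F$ is quadratic.
\end{lemma}

\begin{proof}
\textit{Profiles.} Put $p=(1+\alpha_0)/2$. We first give functions $V,\Gamma$ on $\R$ such that $\Sigma:=(1-p)V-V'$ satisfies, in $L^2(\R)$,
\begin{equation}\label{eq:profile}
\|\Sigma\|=\beta\|\Gamma\|,\qquad\ip{\Sigma,\Gamma}=-\beta\tau\|\Gamma\|^2 .
\end{equation}
In case (a), take
\[
V(y)=\frac\beta\tau e^{-py}(e^{\tau y}-1)_+,\qquad\Gamma(y)=e^{-py}\mathbf 1_{y>0}.
\]
Then $\Sigma=\frac\beta\tau((1-\tau)e^{\tau y}-1)\Gamma$. The integrals of $\Gamma^2$, $e^{\tau y}\Gamma^2$ and $e^{2\tau y}\Gamma^2$ are $1/(1+\tau)$, $1$ and $1/(1-\tau)$. This gives \eqref{eq:profile}.

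In case (b), put $\nu=(1-\tau)/(1+\tau)=2(1-p)$ and take
\[
V(y)=\exp(-\nu y/2-e^{-y}),\qquad\Gamma(y)=e^{-y}V(y)/\beta .
\]
Then $\Sigma=(\nu-e^{-y})V$. Under the density $V^2/\|V\|^2$, the variable $Z=e^{-y}$ has a Gamma law with $\mathbb EZ=\nu/2$ and $\mathbb EZ^2=\nu(\nu+1)/4$. Hence $\mathbb E(\nu-Z)^2=\mathbb EZ^2$ and $\mathbb E[(\nu-Z)Z]=-\tau\,\mathbb EZ^2$. This is \eqref{eq:profile}.

\smallskip
\textit{Objective and curve.} For small $\delta>0$ put
\[
t_n=\delta^{-5}+n,\qquad a=\frac R{4\|V\|},\qquad\xi(t)=\frac a{t_0}\Bigl(\frac t{t_0}\Bigr)^{-p}.
\]
Index the coordinates by the integers $j$ for which $x_j:=t_0e^{j\delta}$ lies in $[\delta t_0,\,t_N/\delta]$. Define
\[
v^{(j)}(t)=\sqrt\delta\,t\,\xi(t)V(y_j),\qquad y_j=\log(x_j/t),\qquad v_n=v(t_n).
\]
For almost every $t$, the derivative of $v^{(j)}$ is $\sqrt\delta\,\xi(t)\Sigma(y_j)$.

In case (a), let
\[
F(v)=\sum_j\mu_j\Bigl(\sqrt{\ell_j^2+(v^{(j)})^2}-\ell_j\Bigr),\qquad\mu_j=\sqrt\delta\,\xi(x_j),\quad\ell_j=\delta\mu_jx_j .
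\]
The second and third derivatives of the $j$-th term are bounded by $\mu_j/\ell_j\le\delta^3$ and $\mu_j/\ell_j^2\le\sqrt\delta/a$. With $Q(y)=\frac\beta\tau e^{-y}(e^{\tau y}-1)_+$, we have $v^{(j)}(t)/\ell_j=Q(y_j)/\delta$. Hence
\begin{equation}\label{eq:gradF}
\partial_jF(v(t))=\sqrt\delta\,\xi(t)\,\Gamma_\delta(y_j),
\end{equation}
where $\Gamma_\delta=\Gamma Q/\sqrt{\delta^2+Q^2}$.

In case (b), let $F(v)=\sum_j(v^{(j)})^2/(2\beta x_j)$. Then $\|\nabla^2F\|\le\delta^4/\beta$, and \eqref{eq:gradF} holds with $\Gamma_\delta=\Gamma$. In both cases (i) holds for small $\delta$.

\smallskip
\textit{Passage to the limit.} At time $t_n$, the $y_j$ form a grid of mesh $\delta$ that spans at least the interval $|y|\le\log(1/\delta)-\delta$. The $j$-th coordinate of $\sigma_n$ is
\[
\sqrt\delta\,\xi(t_n)\int_0^1(1+u/t_n)^{-p}\,\Sigma\bigl(y_j-\log(1+u/t_n)\bigr)\,du .
\]
So the inner products of the three vectors $v_n/(t_n\xi(t_n))$, $\sigma_n/\xi(t_n)$ and $G_n/\xi(t_n)$ are Riemann sums on this grid.

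The functions $V,\Sigma,\Gamma$ are bounded, continuous away from $0$, and decay exponentially. Also $0\le\Gamma_\delta\le\Gamma$, and $\Gamma_\delta\to\Gamma$ uniformly on compact subsets of $\R\setminus\{0\}$. Hence the terms with $|y_j|$ very small or very large contribute uniformly little, and the rest of each sum converges uniformly. As $\delta\to0$, the inner products therefore tend to those of $V,\Sigma,\Gamma$, uniformly in $n$ and $N$. Moreover $\xi(t_n)\to0$ and $\xi(t_{n+1})/\xi(t_n)\to1$ uniformly, and $\|v_0\|\to R/4$. By \eqref{eq:profile}, (ii) holds for small $\delta$.

Fix such a $\delta<e^{-3}$. There are at most $K\log N$ coordinates. At each time $t_n$ some $y_j$ lies in $[1,2]$. The corresponding term of $F(v_n)$ is at least $t_n\xi(t_n)^2/K$, which is a constant multiple of $t_n^{-\alpha_0}$. This proves (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
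Use case (a) for the general claim and case (b) for the quadratic one. In Lemma~\ref{lem:cycle}, choose $\tau$ so close to $\gamma(c)$ that $\alpha_0<\alpha$. Choose $\eta\le\min\{1,L_H\}$ small enough for Lemma~\ref{lem:realize} and with $|w^\circ|\eta\le R/2$. Apply Lemma~\ref{lem:realize} to the curve from Lemma~\ref{lem:curve}.

The objective has $\|\nabla^2f\|\le4\le L$, an $L_H$-Lipschitz Hessian and minimizer $0$, and $\|\param_0\|\le R$. Finally, $A_n\ge F(v_n)\ge n^{-\alpha}/K$ for $1\le n\le N$. From step $N$ on, the run can be continued with $\hat B_n=H_n+\I$.
\end{proof}

\section{Upper bound under the side condition}\label{sec:upper}

We prove Theorem~\ref{thm:upper}, assuming A1 and A3 throughout. By A3 and Lemma~\ref{lem:descent},
\begin{equation}\label{eq:basic}
\|s_n\|\le K\|g_n\|,\qquad\|g_n\|^2\le K\Delta_n\le KA_n\le K .
\end{equation}
On a quadratic, a step decreases the objective by $\ip{s_n,(B_n-H_n/2)s_n}$. The first lemma bounds this form from below by a function of the Hessian alone. The function equals $\tilde c$ at $0$ and vanishes at $h_*$. These are the two curvatures used in Lemma~\ref{lem:cycle}.

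\begin{lemma}[Lower envelope]\label{lem:envelope}
If $0\preceq H\preceq B\preceq H+\I$ and $B\succeq c\I$, then
\[
B-\tfrac12H\succeq\omega(H),\qquad\text{where}\quad\omega(h):=\frac{(h-h_*)^2}{2(h+2h_*+2-2c)} .
\]
Moreover $\omega(0)=\tilde c$.
\end{lemma}

\begin{proof}
Put $b=2h_*+1-c$ and
\[
\kappa(x)=\frac{bx}{b+1-x}=\frac{b(b+1)}{b+1-x}-b .
\]
Inversion reverses the order of positive definite matrices, so $\kappa$ preserves the order of symmetric matrices with spectrum in $(-\infty,1]$. Also $\kappa(x)\le x$ on $[0,1]$. The matrix $E=B-H$ satisfies $0\preceq E\preceq\I$ and $E\succeq c\I-H$. Therefore
\[
E\succeq\kappa(E)\succeq\kappa(c\I-H).
\]
Now add $H/2$. Since $b-1+c=2h_*$, and $2bc=h_*^2$ by \eqref{eq:ident},
\[
\frac h2+\kappa(c-h)=\frac{h^2-(b-1+c)h+2bc}{2(h+b+1-c)}=\omega(h).
\]
The value $\omega(0)$ is given by \eqref{eq:ident}.
\end{proof}

We next build a potential that accounts for the energy held in curved directions. Put $\zeta_0=\sqrt{\tilde c}$. The function $\sqrt{\omega(x)/(1+x/2)}$ is nonnegative, is smooth near $0$, and equals $\zeta_0$ there. So it is at least $\zeta_0(1-K_0x)_+$ on $[0,\infty)$ for some $K_0>0$. Choose a smooth $\zeta$ on $[0,L]$ with
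\[
\zeta(0)=\zeta_0,\qquad 0\le\zeta(h)\le\zeta_0(1-K_0h/\ueps)_+ .
\]
Then
\begin{equation}\label{eq:zeta}
\zeta(h)^2(\olam+h/2)\le\olam\,\omega(h/\olam)\qquad\text{for all }h\in[0,L],\ \olam\ge\ueps .
\end{equation}
Define
\[
m(h)=\frac{1+\zeta_0}{1-\zeta_0}\cdot\frac{1-\zeta(h)}{1+\zeta(h)},\qquad
\psi(h)=\frac{m(h)-1}h,\qquad
\Phi_n=A_n+\tfrac12\ip{g_n,\psi(H_n)g_n}.
\]
Since $m\ge m(0)=1$, the function $\psi$ is smooth and nonnegative on $[0,L]$. Thus
\begin{equation}\label{eq:Phi}
A_n\le\Phi_n\le A_n+K\|g_n\|^2 .
\end{equation}
Extend $\psi$ to a smooth compactly supported function on $\R$. Fourier inversion and the bound $\|e^{itH}-e^{itH'}\|\le|t|\,\|H-H'\|$ give the standard dimension-free estimate
\begin{equation}\label{eq:oplip}
\|\psi(H)-\psi(H')\|\le K\|H-H'\|
\end{equation}
for symmetric $H,H'$.

\begin{lemma}[One step]\label{lem:onestep}
Let $C=4\zeta_0/(1-\zeta_0)^2$. We have $|\Phi_n-\Phi_{n+1}|\le K\|g_n\|^2$, and for every unit vector $z$,
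\[
\Phi_n-\Phi_{n+1}\ge C\bigl(\ip{g_n,z}\ip{s_n,z}\bigr)_+-K\|g_n\|^2\bigl(\|g_n\|+\|H_nz\|\bigr).
\]
\end{lemma}

\begin{proof}
Drop the index $n$. Put $M=B-H/2$ and $p=Ms=-g-Hs/2$. By Taylor's theorem, \eqref{eq:basic} and \eqref{eq:oplip},
\[
\Delta=\ip{p,s}+O(\|g\|^3),\qquad g_{n+1}=g+Hs+O(\|g\|^2),\qquad\psi(H_{n+1})=\psi(H)+O(\|g\|).
\]
Also
\[
\tfrac12\ip{g,\psi(H)g}-\tfrac12\ip{g+Hs,\psi(H)(g+Hs)}=\ip{p,\psi(H)Hs}.
\]
Together these give
\begin{equation}\label{eq:dPhi}
\Phi_n-\Phi_{n+1}=\ip{p,m(H)s}+O(\|g\|^3),
\end{equation}
which implies the first claim.

Let $\olam=\eps_n+\lambda_n\in[\ueps,\oL]$. By A3, the pair $(H/\olam,B/\olam)$ satisfies the hypotheses of Lemma~\ref{lem:envelope}. Put
\[
P=\olam\I+H/2,\qquad Z=\zeta(H),\qquad Y=(\I-Z^2)P\succ0 .
\]
Lemma~\ref{lem:envelope} and \eqref{eq:zeta} give $Z^2P\preceq M\preceq P$. So $X=M-Z^2P$ satisfies $0\preceq X\preceq Y$, and hence $XY^{-1}X\preceq X$. Applied to $s$, this reads
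\[
\ip{p-Z^2Ps,\;Y^{-1}(Ps-p)}\ge0 .
\]
The matrices $P,Z,Y$ are diagonal in an eigenbasis of $H$. In each coordinate, use the scalar identity $(x-\zeta^2y)(y-x)=(1-\zeta)^2xy-(x-\zeta y)^2$, with $x$ the coordinate of $p$ and $y$ that of $Ps$. This gives
\begin{equation}\label{eq:sector}
\ip{p,m(H)s}\ge\frac{1+\zeta_0}{1-\zeta_0}\,\bigl\|Y^{-1/2}(p-ZPs)\bigr\|^2 .
\end{equation}

We bound the norm from below by the component along $z$. A Lipschitz function $u$ satisfies $\|u(H)z-u(0)z\|\le\operatorname{Lip}(u)\|Hz\|$. The matrices $Y^{-1/2}$ and $Y^{-1/2}ZP$ are functions of $H$ that are bounded and Lipschitz on $[0,L]$, uniformly in $\olam$. Also $\ip{p,z}=-\ip{g,z}+O(\|Hz\|\|g\|)$. Therefore
\[
\ip{z,Y^{-1/2}(p-ZPs)}=-\frac{\ip{g,z}+\zeta_0\olam\ip{s,z}}{\sqrt{(1-\zeta_0^2)\olam}}+O(\|Hz\|\|g\|).
\]
Since $(x+y)^2\ge4(xy)_+$, the square of this number is at least
\[
\frac{4\zeta_0}{1-\zeta_0^2}\bigl(\ip{g,z}\ip{s,z}\bigr)_+-K\|Hz\|\|g\|^2 .
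\]
Combining this with \eqref{eq:dPhi} and \eqref{eq:sector} proves the lemma.
\end{proof}

Put $r_n=\|\param_n-\param_*\|$. Let $\iota=1$ in general and $\iota=2$ if $f$ is quadratic, so that
\begin{equation}\label{eq:convex}
\ip{g_n,\param_n-\param_*}\ge\iota A_n .
\end{equation}

\begin{lemma}[Growth of the distance]\label{lem:drift}
For all $n$, $r_n^{\iota C}A_n\le K$.
\end{lemma}

\begin{proof}
We claim that whenever $r_n\ge1$ and $A_{n+1}>0$,
\begin{equation}\label{eq:claim}
\iota C\log\frac{r_{n+1}}{r_n}+\log\frac{\Phi_{n+1}}{\Phi_n}\le K\Delta_nA_n^{-7/8}.
\end{equation}
Let $z=(\param_n-\param_*)/r_n$. We first show that this direction is almost flat. For $0\le t\le1$, convexity and Taylor's theorem give
\[
0\le\ip{\nabla f(\param_n-tz),z}\le\|g_n\|-t\ip{z,H_nz}+L_Ht^2/2 .
\]
Taking $t=\sqrt{\|g_n\|/(LR)}$ yields $\|H_nz\|^2\le L\ip{z,H_nz}\le K\|g_n\|^{1/2}$. So Lemma~\ref{lem:onestep}, \eqref{eq:convex} and \eqref{eq:basic} give
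\begin{equation}\label{eq:radial}
\iota C\,\frac{\ip{s_n,z}_+}{r_n}\le\frac{\Phi_n-\Phi_{n+1}+K\|g_n\|^{9/4}}{A_n}\le\frac{\Phi_n-\Phi_{n+1}}{A_n}+K\Delta_nA_n^{-7/8}.
\end{equation}

\textbf{Case I: $\|g_n\|^2\le A_n^{3/2}$.} We have
\[
\log\frac{r_{n+1}}{r_n}\le\frac{\ip{s_n,z}}{r_n}+\frac{\|s_n\|^2}2,\qquad
\log\frac{\Phi_{n+1}}{\Phi_n}\le-\frac{\Phi_n-\Phi_{n+1}}{\Phi_n},
\]
and $\|s_n\|^2\le K\Delta_n$. By Lemma~\ref{lem:onestep} and \eqref{eq:Phi},
\[
|\Phi_n-\Phi_{n+1}|\left(\frac1{A_n}-\frac1{\Phi_n}\right)\le\frac{K\|g_n\|^4}{A_n^2}\le K\Delta_nA_n^{-1/2}.
\]
With \eqref{eq:radial} and $A_n\le K$, these bounds give \eqref{eq:claim}.

\textbf{Case II: $\|g_n\|^2>A_n^{3/2}$.} Here
\[
\log\frac{r_{n+1}}{r_n}\le\|s_n\|\le\frac{K\Delta_n}{\|g_n\|}\le K\Delta_nA_n^{-3/4}.
\]
The left side of \eqref{eq:radial} is nonnegative, so $\log(\Phi_{n+1}/\Phi_n)\le(\Phi_{n+1}-\Phi_n)_+/A_n\le K\Delta_nA_n^{-7/8}$. Again \eqref{eq:claim} follows.

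\smallskip
The lemma is trivial if $A_n=0$ or $r_n<1$. Otherwise, let $n_0$ be the smallest index with $r_i\ge1$ for all $i\in[n_0,n]$. Either $n_0=0$ or $r_{n_0-1}<1$, so $r_{n_0}\le K$. Also $\Phi_{n_0}\le K$. Sum \eqref{eq:claim} from $n_0$ to $n-1$ and use
\[
\sum_i\Delta_iA_i^{-7/8}\le\int_0^{A_0}t^{-7/8}\,dt\le K .
\]
This gives $r_n^{\iota C}A_n\le r_n^{\iota C}\Phi_n\le K$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
From the value of $C$ and \eqref{eq:gamma}, we have $1+2/(\iota C)=1/\gamma_\iota$ for $\iota=1,2$. Suppose $A_{n+1}>0$. By \eqref{eq:basic}, \eqref{eq:convex} and Lemma~\ref{lem:drift},
\[
\Delta_n\ge\frac{\|g_n\|^2}K\ge\frac{A_n^2}{Kr_n^2}\ge\frac{A_n^{1+1/\gamma_\iota}}K .
\]
By convexity of $t\mapsto t^{-1/\gamma_\iota}$, it follows that $A_{n+1}^{-1/\gamma_\iota}-A_n^{-1/\gamma_\iota}\ge1/K$. Summing gives $A_n\le Kn^{-\gamma_\iota}$.
\end{proof}

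\begin{remark}[Commuting overestimates]\label{rmk:commute}
If $B$ commutes with $H$, the inequality of Lemma~\ref{lem:envelope} holds with $\omega(h)=(c-h/2)_+$, as one sees in a common eigenbasis. The rest of this section uses only that $\omega$ is nonnegative and smooth near $0$, with $\omega(0)=\zeta_0^2\in(0,1)$. So under A1 and A3, runs in which every $\hat B_n$ commutes with $H_n$ satisfy $A_n\le Kn^{-2\sqrt c/(1+c)}$. For $c=1/2$ this exponent is $0.9428\ldots$. Since $\tilde c<c$, Theorem~\ref{thm:lower} shows that this rate fails for general overestimates at every $c\in(0,1)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Aga} A.~Agafonov, D.~Kamzolov, A.~Gasnikov, A.~Kavis, K.~Antonakopoulos, V.~Cevher, and M.~Tak\'a\v{c}. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. In \textit{ICLR}, 2024.

\bibitem{BP} J.~Bolte and E.~Pauwels. Curiosities and counterexamples in smooth convex optimization. \textit{Math. Program.}, 195, 2022.

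\bibitem{Bon} S.~Bonettini, I.~Loris, F.~Porta, and M.~Prato. Variable metric inexact line-search-based methods for nonsmooth optimization. \textit{SIAM J. Optim.}, 26, 2016.

\bibitem{Chen} L.~Chen, C.~Liu, L.~Luo, J.~C.~S. Lui, and J.~Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

\bibitem{CV} P.~L. Combettes and B.~C. V\~u. Variable metric quasi-Fej\'er monotonicity. \textit{Nonlinear Anal.}, 78, 2013.

\bibitem{DN} N.~Doikov and Yu.~Nesterov. Gradient regularization of Newton method with Bregman distances. \textit{Math. Program.}, 204, 2024.

\bibitem{DSJ} N.~Doikov, S.~U. Stich, and M.~Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

\bibitem{DL} D.~Duan and H.~Lyu. Regularized Overestimated Newton. arXiv:2509.21684, 2025.

\bibitem{KL} A.~V. Knyazev and I.~Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. \textit{SIAM J. Matrix Anal. Appl.}, 29, 2007.

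\bibitem{LW} C.-p. Lee and S.~J. Wright. Inexact successive quadratic approximation for regularized optimization. \textit{Comput. Optim. Appl.}, 72, 2019.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \textit{SIAM J. Optim.}, 26, 2016.

\bibitem{Mis} K.~Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. \textit{SIAM J. Optim.}, 33, 2023.

\bibitem{NP} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \textit{Math. Program.}, 108, 2006.

\bibitem{VG} P.~Vernimmen and F.~Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

\end{thebibliography}
\end{document}
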